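# Uniform and Rank-One Stationary Distributions of High-Order Random Walks: A Quasirandomness Perspective

Claude

*Autonomous unpublished manuscript*

A motif on $k$ vertices induces a random walk that remembers its last $k-1$ positions. Motif-based clustering keeps this walk tractable by assuming that its stationary distribution is a rank-one tensor. This article asks which graphs satisfy the assumption. We consider connected motifs with $k\ge3$, count copies that need not be induced, and compare distributions on products of vertex sets. First (*Uniformity*), on graphs with a positive density of copies, the stationary distribution is nearly uniform exactly when the graph is quasirandom, and the two errors are linearly related. This holds for every such motif except the claw $K_{1,3}$, which admits exactly one further limit solution. Second (*Rank One*), for every regular motif, including all cliques and loops, the graph limits with a rank-one stationary distribution are the Chung–Lu models, up to a separate part without copies. Third (*Generalization*), we give partial results for irregular motifs and transfer the limit results to sparse random graphs with enough copies.

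Additional Key Words and Phrases: High-order Markov chain, network motif, quasirandom graph, graphon

## 1 INTRODUCTION

High-order random walks let a clustering algorithm follow triangles, loops or stars instead of edges. Zhou et al. [18] define such a walk for any user-specified motif on $k$ vertices: the walk moves to a vertex that completes the motif with its last $k-1$ positions. The stationary distribution has $n^{k-1}$ entries, so they adopt the *rank-one approximation* $X=q\otimes\cdots\otimes q$ [18, Eq. (10)]. The update step of their algorithm HOSPLOC is built on it.

We treat this assumption as a property of the graph and ask three questions. First (*Q1. Uniformity*), when is the stationary distribution uniform? For the ordinary walk this happens on every regular graph, however strong its communities. Second (*Q2. Rank One*), when is it rank one with an arbitrary $q$? Third (*Q3. Generalization*), what survives for irregular motifs and sparse networks?

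The difficulty is that the stationary distribution discards information twice. It sums out one vertex of each copy, and it does not record which role each remaining vertex plays. A surplus of copies in one role can therefore cancel a deficit in another. We show that this cancellation produces a uniform distribution from a nonconstant graph limit in exactly one case.

Our contributions, for connected motifs with $k\ge3$ and the copy-counting tensor of Section 3, are as follows.

1. **Classification.** A graph limit with uniform stationary distribution is constant, unless the motif is the claw and the limit is balanced bipartite with constant density across (Theorem 1).
2. **Stability.** For every motif other than the claw, on graphs with at least $\tau n^k$ copies, distance from uniformity and edge discrepancy agree up to constant factors and $O(1/n)$ (Theorem 2).
3. **Rank one.** For regular motifs we determine all graph limits with a rank-one stationary distribution (Theorem 3).
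4. **Generalization.** For motifs without leaves, rank one forces nested neighborhoods if $q$ is bounded below. For stars with at least three leaves we classify the rank-one block models (Section 5).

Section 2 reviews earlier work and Section 3 states the problems. Section 4 proves the main theorems. Sections 5 and 6 give extensions and examples, and Section 7 concludes.

## 2 RELATED WORK

### 2.1 High-Order Markov Chains

Li and Ng [12] introduced the rank-one approximation of a high-order stationary distribution. It underlies multilinear PageRank [6], tensor spectral clustering [1] and HOSPLOC [18]. The spacey random walk [2] is a different process whose stationary vectors solve the resulting equation. These works study the equation and its uses. We ask when the stationary distribution of the original motif walk factorizes.

### 2.2 Quasirandomness from Subgraph Counts

The theory of quasirandom graphs was systematized in [3]. Simonovits and Sós [16] proved that a graph is quasirandom if every vertex set contains the expected number of copies of a fixed graph. Conlon, Fox and Sudakov [5] conjectured that the errors are linearly related and proved this for cliques. He [7] proved it when each motif vertex has its own prescribed set, and Yue [17] recently proved the conjecture. All these hypotheses constrain every vertex of a copy.

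Reiher and Schacht [15] showed that one vertex of a triangle may be left free, and asked for the appropriate generalization to other graphs. For cliques, about half of the vertices may be left free [8, 15]. Li and Liu [11] study densities rooted at an edge of the motif, and for cliques two roots suffice. Theorem 1 is thus known for cliques, where all roles are interchangeable.

For other motifs the stationary distribution does not say which pairs are edges of the copy, so edge-rooted hypotheses are unavailable. Theorem 2 leaves one vertex free, prescribes no roles, and keeps the linear rate of [17].

## 3 PROBLEM DEFINITION

Throughout, the motif $H$ is a connected simple graph on $k\ge3$ vertices. Table 1 lists the main symbols. We use $0^0=1$.

**Table 1. Symbols**

| Symbol | Meaning |
|---|---|
| $e$, $d_v$ | number of edges of $H$; degree of $v$ in $H$ |
| $\epsilon=\epsilon_{vw}$ | $1$ if $vw$ is an edge of $H$, otherwise $0$ |
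| $G$, $n$, $p$ | host graph; number of vertices; density $2\lvert E(G)\rvert/n^2$ |
| $W_x$, $D_x$ | row $W(x,\cdot)$ of a kernel; its integral |
| $y^j$ | the argument $y$ repeated $j$ times |

**Definition 1 (High-Order Walk).** Let $T(i_1,\dots,i_k)$ be the number of copies of $H$ in $G$, not necessarily induced, with vertex set $\{i_1,\dots,i_k\}$. From positions $i_2,\dots,i_k$, the walk moves to $i_1$ with probability proportional to $T(i_1,\dots,i_k)$.

The tensor in [18] is 0/1-valued. It equals ours for cliques, and Section 5.3 shows that the difference vanishes for every motif in sparse random graphs.

If $G$ contains a copy of $H$, the symmetry of $T$ shows that

$$X_G(i_1,\dots,i_{k-1})\ \propto\ \sum_{i}T(i_1,\dots,i_{k-1},i)\tag{1}$$

is stationary. We call it *the* stationary distribution. It is the only one when the chain on its support is irreducible.

Since $X_G$ vanishes on repeated indices, it is never exactly rank one. We therefore compare on products of sets, which asks less than closeness in total variation. For a probability vector $q$, put

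$$\Delta(G,q)=\max_{S_1,\dots,S_{k-1}}\Big|X_G(S_1\times\dots\times S_{k-1})-\prod_iq(S_i)\Big|.\tag{2}$$

Let $\operatorname{disc}(G)=n^{-2}\max_{S,S'}\big|e_G(S,S')-p|S||S'|\big|$, where $e_G$ counts ordered adjacent pairs. A graph sequence is *quasirandom* if $\operatorname{disc}(G)\to0$.

**Problem 1.** *Uniform Stationarity*

**Input:** a motif $H$.
**Output:** the large graphs for which $\Delta(G,q)$ is small with $q$ uniform.

**Problem 2.** *Rank-One Stationarity*

**Input:** a motif $H$.
**Output:** the large graphs for which $\Delta(G,q)$ is small for some $q$.

## 4 MAIN RESULTS

We first pass to graph limits and show that the stationary identity may be evaluated at repeated points. We then solve the uniform equation, prove linear stability, and treat general $q$ for regular motifs.

### 4.1 Background: Kernels

A *kernel* is a symmetric measurable function $W:\Omega^2\to[0,L]$, for some finite $L\ge1$, on an atomless standard probability space $(\Omega,\lambda)$. Define

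$$T_W(x_1,\dots,x_k)=\frac1{k!}\sum_{\sigma\in S_k}\prod_{vw\in E(H)}W(x_{\sigma v},x_{\sigma w}),\qquad X_W=\int T_W\,dx_k,\tag{3}$$

and let $t(W)=\int X_W$ be the density of $H$. When $t(W)>0$, we call $X_W$ *rank one* if, for some $f\ge0$,

$$X_W(x_1,\dots,x_{k-1})=f(x_1)\cdots f(x_{k-1})\quad\text{a.e.}\tag{4}$$

The cut norm $\|Y\|_\square$ is the supremum of $|\int Y|$ over products of measurable sets. We use two standard facts.

**(F1) Counting.** If none of the bounded functions $g_i$ depends on both $x_1$ and $x_2$, then
$$\Big|\int U(x_1,x_2)\prod_i g_i\Big|\le4\|U\|_\square\prod_i\|g_i\|_\infty .$$
This follows by fixing the other variables. Replacing edges one at a time gives $\|X_W-X_{W'}\|_\square=O_{H,L}(\|W-W'\|_\square)$.

**(F2) Compactness [13].** Every sequence of kernels on $[0,1]$ bounded by $L$ has a subsequence that, after measure-preserving relabelings, converges in cut norm to such a kernel.

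### 4.2 Repeated Arguments

Equation (4) holds only almost everywhere, but its most useful instances lie on diagonals. Extensions of this kind are due to Janson [9] and Petrov [14] and are used in [10]. We prove a version that allows an integrated variable.

**Lemma 1 (Diagonal Values).** *Suppose (4) holds with $f>0$. There is a measurable $a:\Omega\to[0,L]$ with the following property. After setting $W(x,x)=a_x$, for every $j$ and almost every $(x_1,\dots,x_j)$, identity (4) holds for all tuples from $\{x_1,\dots,x_j\}$, repetitions allowed.*

With these diagonal values, (3) gives

$$X_W(y^{k-1})=\Psi(a_y,W_y),\qquad \Psi(a,h):=\frac1k\sum_w a^{e-d_w}\int h^{d_w},\tag{5}$$

$$X_W(x,y^{k-2})=\frac1{k(k-1)}\sum_{v\ne w}a_y^{\,e-d_v-d_w+\epsilon}\,W(x,y)^{d_v-\epsilon}\int W_y^{d_w-\epsilon}W_x^{\epsilon}.\tag{6}$$

Here $w$ is the integrated motif vertex and $v$ is the one placed at $x$.

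*Proof.* The value of $X_W$ at a tuple is a continuous function of the pairwise values of $W$ and of the rows, viewed in $L^1$. Record for $(x_1,\dots,x_j)$ the rows $W_{x_i}$, the values $f(x_i)$ and the values $W(x_i,x_l)$ with $i<l$. This record lies in a separable metric space. So for almost every $(x_1,\dots,x_j)$ and every $\gamma>0$, the set $S$ of tuples whose record is within $\gamma$ of it has positive measure.

Draw $j$ groups of $N$ independent points. By $j$ applications of Jensen's inequality, all transversals lie in $S$ with probability at least $\lambda^j(S)^{N^j}>0$. Almost surely, (4) holds on all tuples of distinct drawn points. Fix an outcome with both properties.

For large $N$, Ramsey's theorem gives $k-1$ points in group $i$ whose pairwise $W$-values lie within $\gamma$ of some $a_i\in[0,L]$. Substitute distinct such points for the occurrences of $x_i$, and let $\gamma\to0$ along a sequence on which every $a_i$ converges. This proves (4) with repetitions, with $W(x_i,x_i)$ read as the limit $a_i$.

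In particular $\Psi(a_i,W_{x_i})=f(x_i)^{k-1}>0$, so $W_{x_i}\ne0$. Since $k\ge3$, some $d_w<e$, so $\Psi(\cdot,W_{x_i})$ is strictly increasing. Hence $a_i$ is a measurable function of $x_i$ alone. □

### 4.3 Uniform Stationary Distributions

The key step is that the smallest values of $W$ must lie on its diagonal.

**Lemma 2 (Minimum Principle).** *If (5) and (6) equal $1$ for almost all $x,y$, then $W(x,y)\ge\min(a_x,a_y)$ almost everywhere. Here $W$ and $a$ need not be bounded.*

*Proof.* Suppose $W(x,y)<a_y\le a_x$. As a polynomial in the number $W(x,y)$, expression (6) has nonnegative coefficients. It is also nonconstant. Indeed, a nonadjacent pair $v,w$ contributes a positive coefficient in degree $d_v$, and for a clique (6) is a nonzero monomial of degree $k-2$.

Raising $W(x,y)$ to $a_y$ therefore increases (6) strictly. Using $d\,h^{d-1}g\le(d-1)h^d+g^d$, we get

$$\begin{aligned}1&<\frac1{k(k-1)}\sum_wa_y^{e-d_w}\int\Big[(k-1-d_w)W_y^{d_w}+d_wW_y^{d_w-1}W_x\Big]\\&\le\frac{(k-2)\Psi(a_y,W_y)+\Psi(a_y,W_x)}{k-1}.\end{aligned}$$

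Since $\Psi(a_y,W_x)\le\Psi(a_x,W_x)=1$, the last expression is at most $1$, a contradiction. □

Call $W$ the *bipartite kernel* if $\Omega$ splits into two parts of measure $1/2$, with $W=2$ across and $W=0$ within the parts, almost everywhere.

**Theorem 1 (Classification).** *$X_W=1$ almost everywhere if and only if either $W=1$ almost everywhere, or $H=K_{1,3}$ and $W$ is the bipartite kernel.*

*Proof.* The constant kernel is a solution, and the bipartite kernel is checked at the end. Suppose $X_W=1$. Take $a$ from Lemma 1 and put $\alpha=\operatorname{ess\,inf}a$. By Lemma 2, $W\ge\alpha$ almost everywhere.

By Fubini's theorem we can choose pairs $(x,y)=(x_n,y_n)$, outside all exceptional null sets, with
$$a_y\to\alpha,\qquad B:=W(x,y)\ge\|W_y\|_\infty-1/n .$$
In particular $a_x,a_y,B\ge\alpha$ and $W_x,W_y\ge\alpha$ a.e. Also $X_W=1$ on tuples from $\{x,y\}$ and almost all further points. Limits below are as $n\to\infty$.

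*Case 1: $\alpha>0$.* Write (6) for $X_W(y,x^{k-2})$, with $w$ placed at $y$ and $v$ integrated. Each term satisfies

$$\begin{aligned}a_x^{\,e-d_v-d_w+\epsilon}B^{d_w-\epsilon}\int W_x^{d_v-\epsilon}W_y^\epsilon&\ \ge\ \alpha^{e-d_w}B^{d_w-\epsilon}\int W_y^\epsilon\\&\ \ge\ \alpha^{e-d_w}\int W_y^{d_w}-o(1).\end{aligned}\tag{7}$$

Over ordered pairs $(w,v)$, the left side averages to $1$. The right side averages to $\Psi(\alpha,W_y)-o(1)=1-o(1)$. So every inequality in (7) has slack $o(1)$.

Take $v$ with $d_v\ge2$. The first inequality then has slack at least $\alpha^{e-1}\int(W_x-\alpha)$. Hence $W_x\to\alpha$ in $L^1$.

The one-variable marginal of $X_W$ at $z$ is $\Lambda(W_z)$, where
$$\Lambda(h)=\frac1k\sum_v\int\prod_{u\sim v}h(z_u)\prod_{uu'\in E(H-v)}W(z_u,z_{u'}).$$
Thus $\Lambda(\alpha)=\lim\Lambda(W_x)=1$. For almost every $z$,
$$0=\Lambda(W_z)-\Lambda(\alpha)\ge\alpha^{e-1}\int(W_z-\alpha).$$
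So $W=\alpha$ almost everywhere, and $\alpha=1$.

*Case 2: $\alpha=0$.* If all $d_w<e$, then $\Psi(a_y,W_y)\to0$, which is impossible. So $H=K_{1,s}$ with $s=k-1$. For this motif,

$$kX_W(x_1,\dots,x_s)=\int\prod_iW_{x_i}+\sum_iD_{x_i}\prod_{j\ne i}W(x_i,x_j).\tag{8}$$

The tuple $(z^s)$ gives $\int W_z^s+sD_za_z^{s-1}=k$. Hence $D_z\ge L^{1-s}$ almost everywhere, and $\int W_y^s\to k$. It follows that $D_yB^{s-1}\ge k-o(1)$ and that $B$ stays away from $0$. The tuple $(y,x^{s-1})$ gives
$$\int W_yW_x^{s-1}+D_yB^{s-1}+(s-1)D_x\,a_x^{s-2}B=k.$$
The first and third terms must tend to $0$. Therefore $s\ge3$, $a_x\to0$, and $W_xW_y\to0$ in $L^1$. If $s\ge4$, then
$$k=kX_W(y^2,x^{s-2})=\int W_y^2W_x^{s-2}+2D_ya_yB^{s-2}+(s-2)D_xa_x^{s-3}B^2\to0,$$
which is absurd. So $s=3$.

The tuples $(x,y,z)$ now give $B(D_xW_x+D_yW_y)\to4$ in $L^1$. Put $S_n=\{W_y\ge W_x\}$ and $\beta=4/(BD_y)$, which is bounded above and away from $0$. Since $W_xW_y\to0$, we have $W_y-\beta\mathbf 1_{S_n}\to0$ in $L^1$. Consequently $\beta^2D_y=\int W_y^3+o(1)\to4$.

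The tuples $(y,z,z')$ give
$$4\ge D_yW_y(z)W_y(z')+D_zW_y(z)W(z,z').$$
Integrating over $S_n^2$ yields $\int_{S_n^2}W\to0$. Because $a_x\to0$, the same argument with $x$ applies to the complement of $S_n$.

Let $g$ be a weak $L^2$ limit point of $\mathbf 1_{S_n}$. Then $W$ integrates to $0$ against both $g\otimes g$ and $(1-g)\otimes(1-g)$. So $W$ vanishes within each of the parts $\{g\ge\frac12\}$ and $\{g<\frac12\}$. Both parts have positive measure, since $W\ne0$.

For $z$ in one part and $z',z''$ in the other part $P$, equation (8) reads $D_zW(z,z')W(z,z'')=4$. Thus $W_z$ equals a constant $c$ on $P$, with $c^3\lambda(P)=4$. By symmetry of $W$, both parts have measure $1/2$ and $c=2$.

Conversely, for the bipartite kernel the right side of (8) is $2^3/2=4$ on triples within one part, and $1\cdot2^2=4$ on all other triples. □

### 4.4 Linear Stability

Compactness turns Theorem 1 into a qualitative statement about graphs. The next lemma supplies the rate.

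**Lemma 3 (Local Estimate).** *Let $\eta=\|W-1\|_\square$ and $\delta=\|X_W-1\|_\square$. Then $\eta\le C_0(\delta+\eta^2)$, where $C_0$ depends only on $H$ and $L$.*

*Proof.* Put $U=W-1$ and $u(x)=D_x-1$. Let $M(x,y)$ and $m(x)$ be the two- and one-variable marginals of $X_W$. Then $\|M-1\|_\square\le\delta$ and $\|m-1\|_1\le2\delta$. We have

$$M(x,y)=\frac1{k(k-1)}\sum_{v\ne w}W(x,y)^{\epsilon}s_{vw}(x,y),\tag{9}$$

where $s_{vw}$ integrates the product of $W$ over all edges other than $vw$, with $v$ at $x$ and $w$ at $y$.

Fix $x$ and test $s_{vw}(x,\cdot)$ against a function of $y$ bounded by $1$. By (F1), each edge avoiding $v$ can be replaced by $1$ at cost $O(\eta)$. Hence, uniformly in $x$,

$$\int\big|s_{vw}(x,y)-D_x^{d_v-\epsilon}\big|\,dy=O(\eta).\tag{10}$$

In particular $m(x)=\frac1k\sum_vD_x^{d_v}+O(\eta)$. Every $D_x^{d_v}-1$ has the sign of $u(x)$ and at least its magnitude. So $|u(x)|\le|m(x)-1|+O(\eta)$.

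Let $\pi=e/\binom k2$ and $Q=U-(M-1)/\pi$. Then $Q$ is symmetric and bounded, and $\|U-Q\|_\square=O(\delta)$. By (9), $-\pi Q$ is the average of the functions $W^\epsilon(s_{vw}-1)$. Thus (10) gives
$$\rho(x):=\int|Q(x,y)|\,dy=O\big(\eta+|m(x)-1|\big).$$
As $m$ is bounded, $\int\rho^2=O(\zeta)$, where $\zeta=\delta+\eta^2$.

Now expand the products $\prod(1+U)$ in $\int_{A\times A'}M$. In a term with at least two factors $U$, replace each $U$ by $Q$, at cost $O(\delta)$ by (F1). Keep two factors $|Q|$ and bound the others by constants. The result is $O(\int\rho^2)$ if the two edges meet, and $O((\int\rho)^2)$ otherwise. Both are $O(\zeta)$.

The terms with exactly one factor $U$ therefore satisfy
$$\Big\|\pi U(x,y)+c_1\big(u(x)+u(y)\big)+c_0\int u\Big\|_\square=O(\zeta),$$
where $c_0,c_1\ge0$ depend on $H$. Testing on $\Omega^2$ gives $\int u=O(\zeta)$. Testing on $A\times\Omega$ then gives $\int_Au=O(\zeta)$. Testing on $A\times A'$ finally gives $\eta=O(\zeta)$. □

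**Theorem 2 (Uniformity Is Quasirandomness).** *Let $H\ne K_{1,3}$ and $\tau\in(0,1]$. There is $C=C(H,\tau)$ such that every $n$-vertex graph $G$ with at least $\tau n^k$ copies of $H$ satisfies, for uniform $q$,*
$$\operatorname{disc}(G)\le C\big(\Delta(G,q)+1/n\big),\qquad \Delta(G,q)\le C\big(\operatorname{disc}(G)+1/n\big).$$

*Proof.* Let $W_G$ be the 0/1 step kernel of $G$, and $t=t(W_G)\ge\tau$. Put $W=t^{-1/e}W_G$, which is bounded by $L=\tau^{-1/e}$. Define $\eta,\delta$ as in Lemma 3. The cut norm of a step function is attained on unions of steps, and only $O(n^{k-1})$ maps from $V(H)$ to $V(G)$ are non-injective. So $\delta=\Delta(G,q)+O(1/n)$.

By (F1), (F2) and Theorem 1, there is $\delta_0(H,L)>0$ such that $\delta\le\delta_0$ implies $\eta\le1/(2C_0)$. In that case Lemma 3 gives $\eta\le2C_0\delta$. Otherwise $\eta\le L\le(L/\delta_0)\delta$. The first inequality follows, since
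$$\operatorname{disc}(G)=\|W_G-p\|_\square\le2\|W_G-t^{1/e}\|_\square\le2\eta.$$

For the second, (F1) gives $|t-p^e|=O(\operatorname{disc}G)$. As $t\ge\tau$, also $|t^{1/e}-p|=O(\operatorname{disc}G)$. Hence $\eta=O(\operatorname{disc}G)$, and $\delta=O(\eta)$ by (F1). □

*Remark 1:* The second inequality shows that the linear rate is optimal. The constant $C$ is not explicit, because $\delta_0$ comes from compactness.

*Remark 2:* By polarization, the hypothesis of [16, 17] controls $T$ on all products $S_1\times\dots\times S_k$. Theorem 2 needs only the products with $S_k=V(G)$. For the claw this weaker hypothesis is insufficient (Section 6).

### 4.5 Rank-One Stationary Distributions

A *Chung–Lu kernel* has the form $g(x)g(y)$. It describes a random graph with prescribed expected degrees and no other structure [4].

**Theorem 3 (Regular Motifs).** *Let $H$ be $d$-regular and $t(W)>0$. Then $X_W$ is rank one if and only if there is a set $\Omega_+$ such that, almost everywhere,*

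1. *$W(x,y)=g(x)g(y)$ on $\Omega_+^2$ for some $g>0$;*
2. *$W=0$ between $\Omega_+$ and its complement;*
3. *$T_W=0$ on tuples from the complement.*

*Proof.* Under these conditions, extend $g$ by $0$. Since $H$ is connected and regular, $T_W=\prod_ig(x_i)^d$, so $X_W$ is rank one.

Conversely, assume (4) and let $\Omega_+=\{f>0\}$. By symmetry and nonnegativity, $T_W$ vanishes on almost all tuples with an entry outside $\Omega_+$. This gives condition 3 and lets us restrict all integrals to $\Omega_+$. There, with $Z=\int f$, define
$$d\lambda'=\frac{f\,d\lambda}{Z},\qquad W'(x,y)=\frac{Z^{1/e}\,W(x,y)}{(f(x)f(y))^{1/d}}.$$
Regularity gives $T_{W'}=ZT_W/\prod_if(x_i)$, so $X_{W'}=1$ with respect to $\lambda'$. We claim $W'=1$. Theorem 1 does not apply directly, as $W'$ may be unbounded.

*Case 1: $H$ is not a clique.* Apply Lemma 1 to $W$ on $\Omega_+$, and rescale the diagonal in the same way to get $a'$. Then (5) and (6) equal $1$ for $W'$. In particular $(a'_y)^{e-d}\int(W'_y)^d\,d\lambda'=1$, where $e>d$.

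A nonadjacent pair thus contributes the term $(W'(x,y)/a'_y)^d$ to the sum in (6). Hence $W'(x,y)\le Ka'_y$, where $K^d=k(k-1)$. Substituting into (5) gives $a'_y\ge c:=K^{-d/e}$. Lemma 2 then gives $W'\ge c$, and (5) gives $(a'_y)^{e-d}\le c^{-d}$. So $a'$ and $W'$ are bounded, and Theorem 1 yields $W'=1$.

*Case 2: $H$ is a clique.* We use the standard entropy argument that a pairwise Gibbs density is determined by its pair marginals; for constant $f$ the conclusion is in [8, 11, 15]. The function $T'=\prod_{i<j}W'(x_i,x_j)$ is a probability density whose pair marginals equal $1$. The positive part of $\log W'$ is integrable, because $W$ and $f\log^+(1/f)$ are bounded. Therefore
$$0\le\int T'\log T'=\binom k2\int\log W'=\int\log T'\le0,$$
where the outer steps are Jensen's inequality. So $T'=1$, $\log W'$ is integrable, and $\sum_{i<j}\log W'(x_i,x_j)=0$. Integrating out all variables but one, and then all but two, gives $\log W'=0$.

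In both cases condition 1 holds with $g\propto f^{1/d}$. Since $W>0$ on $\Omega_+^2$, the one-variable marginal of $X_W$ is positive at any $x$ with $\int_{\Omega_+}W_x>0$. This proves condition 2. □

**Corollary 1.** *Let $H$ be regular and $\tau>0$. Suppose the $n$-vertex graphs $G_n$ have at least $\tau n^k$ copies of $H$ and $\Delta(G_n,q_n)\to0$. Then every subsequential limit of $G_n$ has the form in Theorem 3.*

*Proof.* Taking $S_2=\dots=S_{k-1}=V(G_n)$ in (2) shows that $q_n$ may be replaced by the one-vertex marginal of $X_{G_n}$. By (F1), in the limit $X_W/t(W)$ is the product of its one-variable marginals. □

## 5 GENERALIZATIONS AND APPLICATIONS

We do not solve Problem 2 for all irregular motifs. This section gives two partial answers and then turns to sparse networks.

### 5.1 Motifs without Leaves

**Proposition 1.** *Let $H$ have minimum degree at least $2$, and let (4) hold with $\operatorname{ess\,inf}f>0$. Then for almost all $x,y$, either $W_x\le W_y$ a.e. or $W_y\le W_x$ a.e. In particular, if $D_x$ is constant then so is $W$.*

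*Proof.* By Theorem 3 we may assume that $H$ is not a clique. Every term of (5) contains the factor $a_y$, and every term of (6) contains the factor $W(x,y)$. So $a$ and $W$ are essentially bounded away from $0$.

Fix typical $x,y$. Let $r=W_y/W_x$ have essential infimum $r_-$ and essential supremum $r_+$, and suppose $r_-<1<r_+$. For almost every $u$, by (6),
$$\frac{f(y)}{f(x)}=\frac{X_W(y,u^{k-2})}{X_W(x,u^{k-2})}$$
is a weighted average, over $v,w,z$, of the numbers $r(u)^{d_v-\epsilon}r(z)^\epsilon$. The terms with $\epsilon=0$ have total weight bounded away from $0$.

As $r(u)\to r_-$, all these numbers are at most $r_-r_++o(1)$. So $f(y)/f(x)\le r_-r_+$. As $r(u)\to r_+$, they are all at least $r_-r_+-o(1)$, and those with $\epsilon=0$ are at least $r_+^2-o(1)$. So $f(y)/f(x)>r_-r_+$, a contradiction.

Finally, comparable rows with equal integrals coincide, and a symmetric kernel with equal rows is constant. □

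### 5.2 Stars on Block Models

**Proposition 2.** *Let $H=K_{1,s}$ with $s\ge3$, and let $W$ be a step kernel with finitely many blocks and no zero row. Then $X_W$ is rank one if and only if $W$ is constant, or $s=3$ and $W$ is a multiple of the bipartite kernel.*

*Proof.* Sufficiency follows from Theorem 1. For necessity, merge blocks with equal rows. Regard $W$ as an $N\times N$ matrix, with block measures $\lambda_i>0$ and degrees $D=W\lambda$. Contract (8) with $\nu^{\otimes s}$ and put $y=W\nu$. For some linear form $\ell$,

$$\sum_i\lambda_iy_i^s+s\sum_iD_i\nu_iy_i^{s-1}=\ell(\nu)^s.\tag{11}$$

We first show that $W$ is invertible. If $W\kappa=0$, then (11) gives $\ell(\kappa)=0$. Replacing $\nu$ by $\nu+\kappa$ then gives $\sum_iD_i\kappa_i(W\nu)_i^{s-1}=0$ for all $\nu$. Differentiating at the $j$th coordinate vector shows that $\ker W$ is closed under coordinatewise multiplication by $(D_iW_{ij}^{s-2})_i$.

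These multipliers separate the indices. Indeed, agreement at $i$ and $i'$ for all $j$ makes the two rows proportional, with a positive factor $c$ satisfying $c^{s-1}=1$. By polynomial interpolation, a nonzero $\ker W$ would contain a coordinate vector. That would be a zero row, so $W$ is invertible.

Write $J=W^{-1}$ and $\ell=\sum_i\ell_iy_i$. Comparing coefficients in (11) gives
$$D_iJ_{ij}=\ell_i^{s-1}\ell_j\quad(i\ne j),\qquad \lambda_i+sD_iJ_{ii}=\ell_i^s .$$
If $\ell_i=0$, these imply $W_{ii}=1/J_{ii}<0$. So all $\ell_i\ne0$. The left side of (11) contains only monomials $y_i^{s-1}y_j$, which forces $N=1$, or $s=3$ and $N=2$.

In the latter case $J_{12}=J_{21}$ gives $\ell_i=bD_i$ for some $b\ne0$. Using $\lambda=JD$, we obtain $4J_{11}=b^3(D_1^2-D_2^2)=-4J_{22}$. So $W$ has trace zero, hence zero diagonal. Then $J_{11}=0$, so $D_1=D_2$ and $\lambda_1=\lambda_2$. □

### 5.3 Sparse Networks

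Give $n$ vertices independent labels $x_i\in\Omega$. Join each pair independently with probability $p_nW(x_i,x_j)$, where $p_n\to0$ and $t(W)>0$.

**Proposition 3.** *Suppose $n^{|V(F)|}p_n^{|E(F)|}\to\infty$ for every nonempty subgraph $F$ of $H$. For fixed measurable $A=A_1\times\dots\times A_{k-1}$, the stationary probability that the labels lie in $A$ tends in probability to $t(W)^{-1}\int_AX_W$. The same holds if $T$ is the 0/1 indicator of a copy, or of an induced copy.*

*Proof.* The unnormalized mass of $A$ in (1) has mean $\big(c\int_AX_W+o(1)\big)n^kp_n^e$, where $c=k!/|\mathrm{Aut}\,H|$. Vertex-disjoint placements of $H$ are independent. Pairs overlapping in $F$ contribute $O(n^{2k-|V(F)|}p_n^{2e-|E(F)|})=o(n^{2k}p_n^{2e})$ to the variance. Apply Chebyshev's inequality to $A$ and to $\Omega^{k-1}$.

The three tensors differ only on $k$-sets spanning more than $e$ edges. Their expected number is $O(n^kp_n^{e+1})$, which is negligible. □

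Theorems 1 and 3 therefore also describe when the labels of $k-1$ consecutive positions are asymptotically uniform, or independent, in these sparse models.

## 6 CASE STUDIES

Three exact examples mark the limits of the theorems.

**The claw.** In $K_{n/2,n/2}$, every claw has an odd number of vertices on each side. The eight odd patterns of sides are equally likely, so any three coordinates are independent fair bits. Thus $\Delta(G,q)=O(1/n)$ for uniform $q$, while $\operatorname{disc}(G)\ge1/8$. Theorem 2 fails for this motif.

**The five-node star.** Take two equal blocks with signs $\sigma=\pm1$, and $W=1+\theta\sigma\sigma'$ with $\theta=-2/3$. In a random copy of $K_{1,4}$, the center and a leaf have sign correlation $\theta$, and two leaves have correlation $\theta^2$. Two positions of the walk thus have correlation $(4\theta+6\theta^2)/10=0$, and odd moments vanish by symmetry. So any three consecutive positions are independent and uniform. The blocks appear only in the fourth moment, $(4\theta^3+\theta^4)/5=-16/81$. In general, a second vertex cannot be left free in Theorem 1.

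**The three-node line.** For two equal blocks, (8) gives
$$W=\begin{pmatrix}A&1\\1&1/2\end{pmatrix},\qquad 6X_W=\begin{pmatrix}3A^2+2A+1&2A+3\\2A+3&11/4\end{pmatrix}.$$
The second matrix has rank one at $A=(13+3\sqrt{66})/17$, whereas the first has rank one only at $A=2$. So regularity cannot be dropped from Theorem 3.

## 7 CONCLUSION

On graphs with a positive density of copies, uniform stationarity of a motif walk is linearly equivalent to quasirandomness, for every connected motif on at least three vertices except the claw. For regular motifs, the rank-one assumption is exact in the limit only when the part of the network carrying the motif is a Chung–Lu model. The rank-one iteration may still cluster well on other networks, but for these motifs it does not reproduce the stationary distribution there. Problem 2 for general irregular motifs remains open, as does an explicit constant in Theorem 2.

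## REFERENCES

[1] A. R. Benson, D. F. Gleich, and J. Leskovec. 2015. Tensor spectral clustering for partitioning higher-order network structures. In *Proc. SDM*, 118–126.

[2] A. R. Benson, D. F. Gleich, and L.-H. Lim. 2017. The spacey random walk: A stochastic process for higher-order data. *SIAM Review* 59, 321–345.

[3] F. R. K. Chung, R. L. Graham, and R. M. Wilson. 1989. Quasi-random graphs. *Combinatorica* 9, 345–362.

[4] F. Chung and L. Lu. 2002. Connected components in random graphs with given expected degree sequences. *Annals of Combinatorics* 6, 125–145.

[5] D. Conlon, J. Fox, and B. Sudakov. 2018. Hereditary quasirandomness without regularity. *Math. Proc. Cambridge Philos. Soc.* 164, 385–399.

[6] D. F. Gleich, L.-H. Lim, and Y. Yu. 2015. Multilinear PageRank. *SIAM J. Matrix Anal. Appl.* 36, 1507–1541.

[7] X. He. 2018. Linear dependence between hereditary quasirandomness conditions. *Electron. J. Combin.* 25, Paper 4.12.

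[8] T. Hubai, D. Král', O. Parczyk, and Y. Person. 2019. More non-bipartite forcing pairs. arXiv:1906.04089.

[9] S. Janson. 2011. Quasi-random graphs and graph limits. *European J. Combin.* 32, 1054–1083.

[10] S. Janson and V. T. Sós. 2015. More on quasi-random graphs, subgraph counts and graph limits. *European J. Combin.* 46, 134–160.

[11] H. Li and X. Liu. 2026. Forcing quasirandomness via rooted F-densities. arXiv:2608.08679.

[12] W. Li and M. K. Ng. 2014. On the limiting probability distribution of a transition probability tensor. *Linear and Multilinear Algebra* 62, 362–385.

[13] L. Lovász and B. Szegedy. 2007. Szemerédi's lemma for the analyst. *Geom. Funct. Anal.* 17, 252–270.

[14] F. Petrov. 2013. General removal lemma. arXiv:1309.3795.

[15] C. Reiher and M. Schacht. 2019. Forcing quasirandomness with triangles. *Forum of Mathematics, Sigma* 7. arXiv:1711.04754.

[16] M. Simonovits and V. T. Sós. 1997. Hereditarily extended properties, quasi-random graphs and not necessarily induced subgraphs. *Combinatorica* 17, 577–596.

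[17] J. Yue. 2026. Linear hereditary quasirandomness. arXiv:2610.39317.

[18] D. Zhou, S. Zhang, M. Y. Yildirim, S. Alcorn, H. Tong, H. Davulcu, and J. He. 2020. High-order structure exploration on massive graphs: A local graph clustering perspective. *ACM Trans. Knowl. Discov. Data* 15, 2, Article 18.
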